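# Polynomial-Time Randomization of Real-Valued Matrices with Approximately Preserved Row and Column Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A data analysis result on a real-valued matrix can be assessed by comparing it with results on random matrices whose rows and columns have nearly the same value distributions. We give a method for generating such matrices that runs in polynomial time on every input. For an $m\times n$ matrix with $q$ possible values, the user may put any nonnegative convex penalty, including hard bounds, on each cumulative count of each row and column, provided that the data has penalty zero. In time polynomial in $m$, $n$ and $q$, the method approximately samples a Gibbs distribution whose penalty lies between the requested one and the one obtained by forgiving $R=O(\log q\sqrt{\log(mnq)})$ entries in each count. In particular, it samples almost uniformly from a set that contains all matrices within a Kolmogorov–Smirnov tolerance of $t$ entries and none beyond $t+R$. A variant keeps the root mean square error of every histogram count at most 2, while giving equal probability to matrices with equal histograms. Unless NP = RP, the slack $R$ cannot be zero, and the average error of the variant cannot be made an arbitrarily small constant.

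**Keywords:** significance testing; real-valued matrix; randomization tests; Markov chain Monte Carlo; mixing time; Lorentzian polynomials

## 1. INTRODUCTION

A cluster or a correlation found in a data matrix may only reflect that some rows and columns have larger or more variable values than others. A randomization test examines this possibility by repeating the analysis on random matrices that retain these marginal features. The test is informative only if the random matrices carry no further structure. Matrices with the same marginal features should therefore be equally likely.

Ojala *et al.* [1] formulated the corresponding computational task for real-valued data: draw independent, uniform samples from the matrices whose row and column value distributions are approximately those of a given matrix. They proposed a swap chain on discretized values and a Metropolis chain that penalizes differences between cumulative distribution functions. Both performed well in experiments. However, the swap chain can be reducible, and no mixing bound was obtained for either chain. The authors regarded a provable convergence time as difficult to achieve.

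In this paper we solve the task in polynomial time for all inputs, up to a polylogarithmic additive slack in the meaning of "approximately." The user chooses the tolerance. For example, let the data be an $n\times n$ matrix with polynomially many possible values, and let each normalized empirical distribution function be allowed an error $\tau\ge0$. We sample almost uniformly from a set containing every matrix with error at most $\tau$, and only matrices with error at most $\tau+O(n^{-1}\log^{3/2}n)$. An analogous statement holds for the Gibbs distribution of Ref. [1] at every value of its scaling constant. No density, regularity or randomness of the data is assumed.

We also determine the order of the smallest attainable average error. Each histogram count can be preserved up to a root mean square error of two entries, whatever the size of the matrix. On the other hand, a sufficiently small constant average error is NP-hard to attain, even though the input is itself a matrix with the required histograms. Thus, unless NP = RP, no choice of additional moves turns the swap chain into an efficient exact sampler for all inputs.

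Section 2 reviews earlier work, and Section 3 states the results. The algorithms are given in Section 4 and analyzed in Section 5. Section 6 contains the hardness proof, and Section 7 discusses what remains open.

## 2. RELATED WORK

Randomization of 0–1 matrices with fixed margins was developed for data mining by Gionis *et al.* [2]. Such matrices can be sampled in polynomial time [3,4], and Fu *et al.* [5] recently proved rapid mixing of the swap chain for all margins. A recent preprint gives a polynomial-time sampler for integer contingency tables [6]. These results prescribe one sum for each row and column. Prescribing histograms is harder: with three values, deciding whether a matrix exists is already NP-hard [7]. Rounding in the manner of Beck and Fiala [8] finds a matrix with a constant error in each count, but gives no uniformity guarantee.

Further Markov chains for real-valued data appear in Refs. [9,10], without worst-case polynomial mixing bounds. Kontonasios *et al.* [11] fit maximum entropy models that preserve row and column histograms in expectation. The entries in these models are independent, so a count in a row of length $n$ can fluctuate by order $\sqrt n$. We are not aware of an earlier polynomial-time method with the guarantees of Section 3.

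The closest work in technique is that of Guo *et al.* [12]. Using a Lorentzian polynomial of Lee *et al.* [13], they prove concentration and a spectral gap for spin systems with pair weights $1-\langle v,v'\rangle$. They also treat antiferromagnetic Potts models, as do Chen and Wang [14]. We take from Ref. [12] the pair weights, the form of the variance inequality in Lemma 5, and the use of auxiliary coordinates to obtain a spectral gap.

Our addition is to couple every count to a hidden integer variable with an arbitrary log-concave weight. These variables carry the user's penalties, however steep. After they are summed out, the distribution is in general no longer a pairwise spin system, but the variance inequality survives. This rests on a convolution theorem of Brändén and Huh [15]; operators of the kind we need are studied systematically in Ref. [16]. We also use two standard devices: dyadic decomposition of cumulative counts, as in Ref. [17], and Monte Carlo fitting of an exponential family [18].

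## 3. THE RANDOMIZATION TASK AND MAIN RESULTS

### 3.1. Basic Setting

Let $A$ be an $m\times n$ matrix whose entries belong to $q$ ordered classes, labeled $1,\dots,q$, where $m,n,q\ge2$. A class can be a single real value or an interval. A *line* is a row or a column.

The classes have positive weights $\nu(1),\dots,\nu(q)$ summing to one, and we write $\nu(X)=\prod_{i,j}\nu(X_{ij})$. Put
$$B=1+\ln(1/\nu(A)),\qquad N=mnqB.$$
For equal weights, $B=1+mn\ln q$.

We consider two choices for the vector $T(X)\in\mathbb Z^d$ of maintained statistics. Its coordinates are indexed by pairs $c=(\ell,k)$, where $\ell$ is a line, and $d\le(m+n)q$.

- *Cumulative counts:* $T_{\ell k}(X)$ is the number of entries of line $\ell$ in classes $1,\dots,k$, for $1\le k<q$.
- *Histogram counts:* $T_{\ell k}(X)$ is the number of entries of line $\ell$ in class $k$, for $1\le k\le q$.

Each choice determines the other. A distribution on matrices is *fair* if the probability of $X$ depends only on $T(X)$.

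The running times of our algorithms count arithmetic operations, evaluations of exp and ln, and draws of uniform random numbers.

### 3.2. Difference Measures

For each $c$, let $f_c:\mathbb Z\to[0,\infty]$ be convex, with $f_c(T_c(A))=0$. We set $f_c=\infty$ at negative integers and at integers exceeding the length of the line. For an integer $r\ge0$ and $z\in\mathbb Z^d$, define
$$f_{c,r}(z_c)=\min_{|z'-z_c|\le r}f_c(z'),\qquad E_r(z)=\sum_c f_{c,r}(z_c).$$
The function $f_{c,r}$ is obtained by inserting a flat piece at the minimum of $f_c$, so it is convex. We abbreviate $E_r(T(X))$ to $E_r(X)$ and call $E=E_0$ a *convex difference measure*. Thus $E_r$ forgives $r$ entries in every count.

The requested null distribution is
$$\Pr(X)\propto\nu(X)\exp\{-E(X)\}.\tag{1}$$
If the classes are real values $x_1<\dots<x_q$, cumulative counts with
$$f_{\ell k}(z)=w\,(x_{k+1}-x_k)\,|z-T_{\ell k}(A)|\tag{2}$$
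give the difference measure of Ref. [1] with scaling constant $w$. Functions taking only the values $0$ and $\infty$ give hard tolerances.

### 3.3. Results

**THEOREM 1:** *Let $E$ be a convex difference measure and $0<\delta<1/2$. A randomized algorithm constructs, in time polynomial in $N$ and $\ln(1/\delta)$, a function $\tilde E$ of $T(X)$ satisfying*
$$E_R(X)\le\tilde E(X)\le E(X)\quad\text{for all }X.$$
*Here $R=O(\log q\sqrt{\log N})$ for cumulative counts and $R=O(\sqrt{\log N})$ for histogram counts, with absolute implied constants.*

*With probability at least $1-\delta$ over the construction, the algorithm can then generate independent samples, each within total variation distance $\delta$ of $\Pr(X)\propto\nu(X)e^{-\tilde E(X)}$ and each in time polynomial in $N$ and $\ln(1/\delta)$.*

Neither the slack nor the bound on the number of operations depends on the penalties. In particular, they do not depend on $w$ in Equation 2.

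For a real matrix $X$, let $D_\ell^X(x)$ count the entries of line $\ell$ that are at most $x$, and put
$$\mathrm{KS}(X)=\max_\ell\sup_x|D_\ell^X(x)-D_\ell^A(x)|.$$

**COROLLARY 2:** *Let $t\ge0$ be an integer. In either setting below, one can construct a set $\mathcal B$ with*
$$\{\mathrm{KS}\le t\}\subseteq\mathcal B\subseteq\{\mathrm{KS}\le t+R\}$$
*and sample uniformly from it, with failure probability and total variation error $\delta$ as in Theorem 1. Membership in $\mathcal B$ depends only on the row and column distributions.*

*(a) The entries range over a given set of $q$ reals containing those of $A$. Then $R=O(\log q\sqrt{\log(mnq)})$, and the time is polynomial in $m,n,q,\ln(1/\delta)$.*

*(b) The entries range over $[0,1]$ with Lebesgue measure. The entries of $A$ are multiples of $2^{-b}$ in $(0,1)$, and no value occurs more than $t$ times in a line of $A$. Then the inclusions hold up to null sets, $R=O(\log(mn)\sqrt{\log(mnb)})$, and the time is polynomial in $m,n,b,\ln(1/\delta)$.*

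The next two results concern histogram counts. Let $M$ be the number of nonzero histogram counts of $A$. The *average error* of a distribution is $\mathbb E\|T(X)-T(A)\|_1/M$.

**THEOREM 3:** *With the time and accuracy guarantees of Theorem 1, one can construct and sample a fair distribution under which every histogram count satisfies*
$$\mathbb E\,(T_c(X)-T_c(A))^2\le4.$$
*Its average error is at most 3.*

**THEOREM 4:** *There is a constant $c_0>0$ with the following property. Unless NP = RP, no randomized polynomial-time algorithm, given an arbitrary $A$, produces a matrix whose law is within total variation distance $1/4$ of a fair distribution with average error at most $c_0$. The number $q\le mn$ of classes is part of the input.*

## 4. ALGORITHMS

The method has three parts. We smooth the requested distribution with integer Gaussian noise, which makes the Metropolis chain mix rapidly. We then tilt the noise so that its mean is nearly zero. Finally, a rejection step enforces the pointwise bounds of Theorem 1.

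### 4.1. The Smoothed Distribution

We use nested partitions $\mathcal P_1,\dots,\mathcal P_L$ of the classes into *blocks*. Blocks on different levels are regarded as distinct. To each $u\in\mathbb Z^d$, line $\ell$ and block $I$ we assign a number $u_\ell(I)$.

For histogram counts, $L=1$, the blocks are singletons, and $u_\ell(\{k\})=u_{\ell k}$.

For cumulative counts, $L=\lceil\log_2q\rceil$, and $\mathcal P_h$ consists of consecutive intervals of length $2^{L-h}$, the last possibly shorter. We put
$$u_\ell(\{i+1,\dots,j\})=u_{\ell j}-u_{\ell i},\qquad u_{\ell0}=u_{\ell q}=0.$$

In both cases, each coordinate $u_{\ell k}$ is the sum of $u_\ell(I)$ over at most $L$ blocks. Define
$$\lambda_h=\ln\frac{3L-h+1}{3L-h}\ \ge\frac1{3L},\qquad 
Q(u)=\frac12\sum_\ell\sum_{h=1}^L\lambda_h\sum_{I\in\mathcal P_h}u_\ell(I)^2.$$
The remaining constants are
$$\sigma^2=3L^2,\qquad V=16B^2d\sigma^2,\qquad r=\left\lceil1+\sigma\sqrt{2\ln(4d(1+V))}\right\rceil,\qquad R=2r.\tag{3}$$
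This $R$ has the order stated in Theorem 1. For all $u\in\mathbb Z^d$ let
$$\gamma(u)=e^{-Q(u)}\Big/\sum_{\|u'\|_\infty\le r}e^{-Q(u')}.$$

We introduce a hidden vector $z\in\mathbb Z^d$ and write $u=T(X)-z$. For $\theta\in\mathbb R^d$, define
$$\pi_\theta(X,z)\propto\nu(X)\,e^{-E_r(z)}\gamma(u)e^{\theta\cdot u},\qquad
\Psi_\theta(X)=\sum_z e^{-E_r(z)}\gamma(u)e^{\theta\cdot u}.\tag{4}$$
The marginal of $X$ is $\mu_\theta(X)\propto\nu(X)\Psi_\theta(X)$. It is fair and positive everywhere.

### 4.2. Computing the Weights

The sum $\Psi_\theta(X)$ is a product over lines, and each $z_c$ takes at most $H=\max(m,n)+2r+1$ values. For histogram counts the sum factors over coordinates as well.

For cumulative counts, every factor involves either one coordinate or the two end coordinates of a block. For each block we tabulate the sum over its interior coordinates as a function of its end coordinates. Two adjacent tables are merged by summing over their common coordinate. This takes $O(qH^3)$ operations per line. Tracing back through the tables samples $z$ given $X$. The denominator of $\gamma$ is computed in the same way.

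### 4.3. Generating Randomized Matrices

We sample $\mu_\theta$ with the general Metropolis method of Ref. [1], using single-entry replacement. The chain starts at $A$. Each step chooses a cell and a class uniformly, forms $X'$ by putting that class in that cell, and accepts with probability $\min(1,\mu_\theta(X')/\mu_\theta(X))$. Drawing $z$ given the final matrix gives an approximate sample of $\pi_\theta$.

Algorithm 1 selects $\theta$ and is run once. We then set
$$W(X)=\min\{\Psi_\theta(X),\,e^{-E_R(X)}\},\qquad \tilde E=-\ln W,\tag{5}$$
and run Algorithm 2 for each randomized matrix. The numbers of steps and samples are specified in Section 5. Both loops are stopped if they exceed the bounds given there.

**Algorithm 1** Calibrate

**Input:** Matrix $A$, difference measure $E$
**Output:** Parameter $\theta$

```
1: θ ← 0
2: loop
3:    ū ← average of u over independent samples from π_θ
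4:    g ← ū + θ/(8B)
5:    if ‖g‖ ≤ 3/(16B) then return θ
6:    θ ← θ − g/(dσ² + 1)
7: end loop
```

**Algorithm 2** Randomize

**Input:** Matrix $A$, difference measure $E$, parameter $\theta$
**Output:** Randomized matrix $X$

```
1: repeat
2:    X ← result of a new Metropolis run for μ_θ, started at A
3: until Uniform(0,1) < W(X)/Ψ_θ(X)
4: return X
```

## 5. ANALYSIS OF THE METHODS

We first prove a variance inequality for systems of particles. Representing $\pi_\theta$ as such a system gives both the mixing time and the concentration of $u$. We then analyze the two algorithms.

### 5.1. A Variance Inequality

Let $\Sigma$ be a finite set of *types*. We identify multisets of types with vectors $\alpha\in\mathbb Z_{\ge0}^\Sigma$. A nonnegative function $g$ on the multisets of size $k$ is called *Lorentzian* if $\sum_\alpha g(\alpha)x^\alpha/\alpha!$ is a Lorentzian polynomial. We need only the following facts from Ref. [15] (Theorem 2.25, Corollary 2.11 and Corollary 3.8).

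- **(L1)** For $k\ge2$, the function $g$ is Lorentzian if and only if its support is M-convex and, for each $\beta$ of size $k-2$, the matrix $(g(\beta+e_s+e_t))_{s,t}$ has at most one positive eigenvalue. The set of all multisets of size $k$ on a given subset of types is M-convex. For $k\le1$, every $g$ is Lorentzian.
- **(L2)** If $g$ is Lorentzian and $b_s\ge0$, then $\alpha\mapsto\sum_sb_s\,g(\alpha+e_s)$ is Lorentzian.
- **(L3)** The convolution of two Lorentzian functions is Lorentzian.

Give each type $s$ a vector $v_s$ of Euclidean norm less than one. A *source* is a weighted list of multisets of one of two kinds.

- A *single source* supplies one particle, of type $s$ with weight $b_s\ge0$. The weights are not all zero.
- A *reservoir* has two distinct types $s,t$ and a size $k\ge0$. It supplies $k-i$ particles of type $s$ and $i$ of type $t$ with weight $\rho(i)$, where $\rho(0),\dots,\rho(k)$ is positive and log-concave.

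Given finitely many sources, choose one multiset from each, and let $\alpha$ be their sum. The probability of the choice is proportional to the product of the source weights and
$$g_0(\alpha)=\prod(1-\langle v_s,v_t\rangle),$$
where the product is over all unordered pairs of particles in $\alpha$. For a vector $p$, put $\Phi_p=\prod_s(1-\langle p,v_s\rangle)^{\alpha_s}$.

The case of the next lemma with only single sources is essentially Lemma 12 of Ref. [12].

**LEMMA 5:** *For any finite set of vectors $p$ of norm less than one and any real coefficients $a_p$,*
$$\operatorname{Var}\Big(\sum_pa_p\Phi_p\Big)\le\mathbb E\,\Big\|\sum_pa_p\Phi_p\,p\Big\|^2.\tag{6}$$

**PROOF:** We may include $p=0$ with coefficient zero. Add a new type with vector $p$ for each $p$. The sources supply a fixed total number $P$ of particles. Consider $g_0$ on all multisets of size $P+2$. It is positive, and
$$g_0(\beta+e_s+e_t)=g_0(\beta)\,\Phi_{v_s}(\beta)\,\Phi_{v_t}(\beta)\,(1-\langle v_s,v_t\rangle).$$
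This matrix is congruent to the all-ones matrix minus a Gram matrix, so it has at most one positive eigenvalue. Hence $g_0$ is Lorentzian by (L1).

We now sum out the sources one at a time. A single source preserves the Lorentzian property by (L2). For a reservoir, define $b(ie_s+(k-i)e_t)=\rho(i)$, with $b=0$ elsewhere. The nonzero parts of the matrices in (L1) are $2\times2$ matrices with determinants $\rho(i)\rho(i+2)-\rho(i+1)^2\le0$. Thus $b$ is Lorentzian. For any Lorentzian $g$, the function
$$\alpha\mapsto\sum_{i=0}^k\rho(i)\,g(\alpha+(k-i)e_s+ie_t)=(g*b)(\alpha+ke_s+ke_t)$$
is therefore Lorentzian by (L3) and (L2).

After all sources have been summed out, a Lorentzian function on multisets of size two remains. Its matrix, restricted to the new types, is a positive multiple of
$$C_{pp'}=(1-\langle p,p'\rangle)\,\mathbb E[\Phi_p\Phi_{p'}].$$
So $C$ has at most one positive eigenvalue, and $C_{00}=1$. Its quadratic form cannot be positive definite on a plane, which gives $a^TCa\le(a^TCe_0)^2$. Written out, this is
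$$\mathbb E\Big(\sum_pa_p\Phi_p\Big)^2-\mathbb E\Big\|\sum_pa_p\Phi_pp\Big\|^2\le\Big(\mathbb E\sum_pa_p\Phi_p\Big)^2.\qquad\square$$

### 5.2. Mixing Time and Concentration

**THEOREM 6:** *For every convex difference measure, every $\theta$, and every integer $r\ge0$ in Equation 4, the following hold.*

*(a) The Metropolis chain for $\mu_\theta$ has absolute spectral gap at least $1/(4mnq)$.*

*(b) Under $\pi_\theta$, each coordinate of $u$ satisfies $\operatorname{Var}(u_c)\le\sigma^2$ and $\Pr(|u_c-\mathbb Eu_c|\ge x)\le2e^{-x^2/(2\sigma^2)}$ for $x\ge0$.*

**PROOF:** *Particle representation.* Take orthonormal vectors $\mathbf e_{\ell I}$, one for each line and block, and $\mathbf e_{ijk}$, one for each cell and class. Define particle types with vectors
$$v_{\ell k}=\frac1{\sqrt{3L}}\sum_{I\ni k}\mathbf e_{\ell I},\qquad
v_{ijk}=v_{\mathrm{row}\,i,\,k}+v_{\mathrm{column}\,j,\,k}+\tfrac12\mathbf e_{ijk},$$
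and a neutral type with vector zero. The squared norms are $1/3$, $11/12$ and $0$.

Cell $(i,j)$ is a single source, supplying type $(i,j,X_{ij})$. Each hidden coordinate $c=(\ell,k)$ is a reservoir. If $f_{c,r}$ is finite exactly on $[z_c^-,z_c^+]$, this reservoir supplies $z_c^+-z_c$ particles of type $(\ell,k)$ and $z_c-z_c^-$ particles of a second type. The second type is $(\ell,k+1)$ for cumulative counts and neutral for histogram counts.

Let $n_{\ell I}$ count the particles, from cells or reservoirs, that belong to line $\ell$ and have their class in $I$. Then
$$n_{\ell I}=u_\ell(I)+\text{a constant independent of }(X,z).\tag{7}$$
For histogram counts this is immediate. For cumulative counts and $I=\{i+1,\dots,j\}$, reservoirs with both classes in $I$ contribute a constant. Those at the two ends, when present, contribute $-z_{\ell j}$ and $z_{\ell i}$ up to constants.

Two particles in a configuration have at most one line in common, because distinct cells do. If they have none, their pair weight is one. If they share a line and their classes lie in the same block on exactly the first $h$ levels, their pair weight is
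$$1-\frac h{3L}=e^{-\lambda_1-\dots-\lambda_h}.$$
Together with Equation 7, this gives
$$g_0=\exp\Big\{-\sum_\ell\sum_h\lambda_h\sum_{I\in\mathcal P_h}\binom{n_{\ell I}}2\Big\}\propto e^{-Q(u)+\theta_0\cdot u}$$
for a fixed vector $\theta_0$. The remaining factor of $\pi_\theta$ is
$$\nu(X)\,e^{(\theta-\theta_0)\cdot T(X)}\prod_c e^{-f_{c,r}(z_c)-(\theta-\theta_0)_cz_c}.$$
Since $T$ is a sum of contributions from individual cells, this is a product of cell weights and log-concave reservoir weights. Lemma 5 therefore applies to $\pi_\theta$.

*Part (b).* In Equation 6, take the vectors $\varepsilon b$ and $0$ with coefficients $1/\varepsilon$ and $-1/\varepsilon$. Letting $\varepsilon\to0$ gives
$$\operatorname{Var}\Big\langle b,\sum_s\alpha_sv_s\Big\rangle\le\|b\|^2.$$
Choose $b=\sqrt{3L}\sum_I\mathbf e_{\ell I}$, summed over the at most $L$ blocks that make up $u_c$. By Equation 7, $\operatorname{Var}(u_c)\le3L^2=\sigma^2$.

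The second derivative of $x\mapsto\ln\mathbb Ee^{xu_c}$ is the variance of $u_c$ under $\pi_{\theta+xe_c}$, so it is at most $\sigma^2$ everywhere. The tail bound follows from Chernoff's inequality.

*Part (a).* Let $\varphi$ be a function of $X$. We use vectors $p$ in the span of the $\mathbf e_{ijk}$ and put $y_{ijk}=1-p_{ijk}/2$. Then
$$\Phi_p=y^X:=\prod_{i,j}y_{ijX_{ij}},\qquad p_{ijk}\Phi_p=2\,(y^X-y_{ijk}y^X).$$
Let $X'$ be $X$ with class $k$ in cell $(i,j)$. The monomial $y_{ijk}y^X$ determines this cell and the unordered pair $\{X,X'\}$, and its degree exceeds that of every monomial $y^Y$.

Distinct monomials are linearly independent on an open set. We can thus choose finitely many $p$ and coefficients $a_p$ so that the functional $\mathcal L(f)=\sum_pa_pf(y(p))$ takes any prescribed values on these monomials. We prescribe
$$\mathcal L(y^X)=\varphi(X),\qquad\mathcal L(y_{ijk}y^X)=\varphi(X^*),$$
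where $X^*$ is the more probable of $X$ and $X'$ under $\mu_\theta$, with ties broken by a fixed order. Equation 6 becomes
$$\operatorname{Var}_{\mu_\theta}(\varphi)\le4\sum_{\{X,X'\}}\min\{\mu_\theta(X),\mu_\theta(X')\}\,(\varphi(X)-\varphi(X'))^2,$$
where the sum is over pairs differing in one cell. This sum is $mnq$ times the Dirichlet form of the chain, so the spectral gap is at least $1/(4mnq)$. The chain stays in place with probability at least $1/q$. Hence its smallest eigenvalue is at least $-1+2/q$, and the absolute gap has the same lower bound. □

Suppose that $\mu_\theta(A)\ge e^{-B}$. By the standard spectral bound [19, Chapter 12], the chain started at $A$ is within total variation distance $\eta$ of $\mu_\theta$ after
$$\lceil4mnq\,(B+\ln(1/\eta))\rceil\tag{8}$$
steps. We show next that this condition holds throughout the calibration.

### 5.3. Selecting the Parameter Value

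**LEMMA 7:** *With $r$ as in Equation 3, all $X$ and $\theta$ satisfy $\Psi_\theta(X)\ge e^{-E(X)}$ and $\Psi_0(X)\le2$.*

**PROOF:** Keep only the terms of $\Psi_\theta(X)$ with $\|u\|_\infty\le r$. For these, $E_r(z)\le E(X)$. On this cube $\gamma$ is a symmetric probability distribution, so $\sum\gamma(u)e^{\theta\cdot u}\ge1$ by Jensen's inequality. This proves the first bound.

For the second, it suffices to show that $\sum_{u\in\mathbb Z^d}\gamma(u)\le2$. Let $u$ have the law proportional to $e^{-Q}$ on $\mathbb Z^d$. The Cauchy–Schwarz inequality gives $x_c^2\le2\sigma^2Q(x)$ for all real vectors $x$. By Poisson summation, $\sum_ue^{-Q(u-x)}$ is largest at $x=0$. Completing the square therefore yields
$$\mathbb Ee^{su_c}\le\exp\Big\{\max_x\,(sx_c-Q(x))\Big\}\le e^{\sigma^2s^2/2}.$$
Thus $\Pr(\|u\|_\infty>r)\le2de^{-r^2/(2\sigma^2)}\le1/2$, as required. □

**LEMMA 8:** *Suppose that $\Psi_\theta(A)\ge1$ for all $\theta$ and that $\Psi_0\le2$. With probability at least $1-\delta$, Algorithm 1 returns, in time polynomial in $N$ and $\ln(1/\delta)$, a vector $\theta$ with*
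$$\|\theta\|\le4B,\qquad\|\mathbb E_\theta u\|\le1,\qquad\theta\cdot\mathbb E_\theta u\le1,\qquad\mu_\theta(A)\ge e^{-B}.\tag{9}$$

**PROOF:** Define
$$F(\theta)=\ln\frac{\sum_X\nu(X)\Psi_\theta(X)}{\nu(A)},\qquad G(\theta)=F(\theta)+\frac{\|\theta\|^2}{16B}.$$
The assumptions give $F\ge0$ and $G(0)\le B$. Whenever $G(\theta)\le B$, we have $\|\theta\|\le4B$ and $\mu_\theta(A)=\Psi_\theta(A)e^{-F(\theta)}\ge e^{-B}$.

The gradient of $G$ is $\mathbb E_\theta u+\theta/(8B)$. The Hessian of $F$ is the covariance matrix of $u$, whose trace is at most $d\sigma^2$ by Theorem 6. So the Hessian of $G$ has norm at most $\Lambda=d\sigma^2+1$.

Suppose that every estimate $g$ is within $1/(16B)$ of $\nabla G$. In a round that does not stop, $\|\nabla G\|\ge2/(16B)$, and
$$G(\theta-g/\Lambda)\le G(\theta)-\frac{\|\nabla G\|^2-\|g-\nabla G\|^2}{2\Lambda}\le G(\theta)-\frac3{512\Lambda B^2}.$$
Thus $G\le B$ throughout, and the algorithm stops within $J=\lceil200\Lambda B^3\rceil$ rounds. When it stops, $\|\nabla G\|\le1/(4B)$. Consequently
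$$\|\mathbb E_\theta u\|\le\frac1{4B}+\frac12\le1,\qquad\theta\cdot\mathbb E_\theta u\le\theta\cdot\nabla G\le1.$$

It remains to obtain the estimates. By the moment generating function bound in the proof of Theorem 6(b), an average of $S=O(d\sigma^2B^2\ln(dJ/\delta))$ exact samples has the required accuracy except with probability $\delta/(2J)$. As long as the earlier estimates were accurate, Equation 8 applies, and we use it with $\eta=\delta/(2JS)$. A union bound over the rounds completes the proof. □

### 5.4. Acceptance Probability

**LEMMA 9:** *If $\theta$ satisfies Equation 9, a sample from $\mu_\theta$ passes the test in Algorithm 2 with probability at least $p_0=e^{-2}/(2(1+V))$.*

**PROOF:** For fixed $X$, consider the sum
$$\sum_{z:\ \|u\|_\infty\le r}e^{-E_r(z)}\gamma(u)\min\{1,e^{\theta\cdot u}\}.$$
It is at most $\Psi_\theta(X)$. It is also at most $e^{-E_R(X)}$, since $E_{2r}(X)\le E_r(z)$ in each term and $\gamma$ sums to one on the cube. Hence it is at most $W(X)$. Multiplying by $\nu(X)$, summing over $X$ and normalizing, we find that the acceptance probability is at least
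$$\mathbb E_\theta\big[\mathbf 1\{\|u\|_\infty\le r\}\min\{e^{-\theta\cdot u},1\}\big]\ \ge\ e^{-2}\Pr(\|u\|_\infty\le r,\ \theta\cdot u\le2).$$

The variable $\theta\cdot u$ has mean at most one and variance at most $\|\theta\|^2d\sigma^2\le V$. Cantelli's inequality gives $\Pr(\theta\cdot u\le2)\ge1/(1+V)$. By Theorem 6(b) and Equation 3,
$$\Pr(\|u\|_\infty>r)\le2d\,e^{-(r-1)^2/(2\sigma^2)}\le\frac1{2(1+V)}.$$
Subtracting proves the claim. □

### 5.5. Correctness of the Methods

**PROOF OF THEOREM 1:** By Lemma 7, both terms in the definition of $W$ are at least $e^{-E}$. Thus $e^{-E}\le W\le e^{-E_R}$, which is the required bound on $\tilde E$. Both terms depend only on $T(X)$.

Since $E(A)=0$, Lemma 7 also verifies the assumptions of Lemma 8. After a successful calibration, allow $J'=\lceil p_0^{-1}\ln(2/\delta)\rceil$ trials in Algorithm 2, each of the length in Equation 8 with $\eta=\delta/(2J')$. With exact samples of $\mu_\theta$, an accepted matrix would have law proportional to $\nu W$. By Lemma 9, all trials would fail with probability at most $\delta/2$. The Metropolis approximation adds at most $\delta/2$ in total variation. □

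**PROOF OF COROLLARY 2:** First suppose that the penalties take only the values $0$ and $\infty$. Then $W=1$ on $\{E=0\}$, $W=0$ outside $\{E_R=0\}$, and $W\le1$ everywhere. Each set
$$\mathcal B_j=\{W\ge2^{-j}\},\qquad 0\le j\le j_0=\lceil\log_2(2/\nu(A))\rceil,$$
therefore lies between $\{E=0\}$ and $\{E_R=0\}$.

Let $Z=\sum_X\nu(X)W(X)\ge\nu(A)$. Draw $X$ with probability $\nu(X)W(X)/Z$. If $X\in\mathcal B_j$, accept it with probability $2^{-j}/W(X)$. This samples $\nu$ conditioned on $\mathcal B_j$, with success probability $s_j=2^{-j}\nu(\mathcal B_j)/Z$.

Matrices outside $\mathcal B_{j_0}$ contribute at most $Z/2$ to $Z$. Every other matrix lies in some $\mathcal B_j$ with $2^{-j}\ge W(X)/2$. Hence $\sum_js_j\ge1/4$. Estimate each $s_j$ within $1/(16(j_0+1))$, and choose the index with the largest estimate. It has $s_j\ge1/(8(j_0+1))$, so $\mathcal B=\mathcal B_j$ can be sampled in polynomial time. The failure probabilities and sampling errors are made smaller than $\delta$ at a cost polynomial in $N$ and $\ln(1/\delta)$.

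For (a), use equal weights and require $|T_c(X)-T_c(A)|\le t$ for all cumulative counts.

For (b), cut $(0,1]$ at the values of $A$ into $q\le mn+1$ intervals closed on the right. Let their lengths be the weights, so that $B\le1+mnb$. The function $D_\ell^A$ is constant between cuts and $D_\ell^X$ is monotone. Thus, outside a null set, $\mathrm{KS}(X)\le t$ is equivalent to
$$T_{\ell k}(A)-t\le T_{\ell k}(X)\le T_{\ell,k-1}(A)+t\quad\text{for all }\ell\text{ and }1\le k<q,$$
where $T_{\ell0}=0$. By the assumption on ties, $A$ satisfies these bounds. Forgiving $R$ entries replaces $t$ by $t+R$. We sample the matrix of classes as above and then draw each entry uniformly from its interval. □

**PROOF OF THEOREM 3:** Use histogram counts and $r=0$, and let $f_c$ be finite only at $T_c(A)$. Then $u=T(X)-T(A)$ and $\Psi_\theta(X)=e^{-Q(u)+\theta\cdot u}$. We have $\Psi_\theta(A)=1$ and $\Psi_0\le1$, so Lemma 8 applies. We output a sample of $\mu_\theta$, without rejection.

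Theorem 6 and Equation 9 give $\mathbb Eu_c^2\le3+1=4$. The $M$ nonzero counts of $A$ thus contribute at most $2M$ to $\mathbb E\|u\|_1$. At the other coordinates $u_c\ge0$, and $\sum_cu_c=0$. Their contribution is therefore
$$-\sum_{c:\,T_c(A)>0}\mathbb Eu_c\le\sqrt M\,\|\mathbb Eu\|\le M.\qquad\square$$

## 6. HARDNESS OF MORE ACCURATE RANDOMIZATION

The reconstruction result of Ref. [7] does not directly give Theorem 4. Our algorithm is given a feasible matrix, and it may also choose where to make errors. We use a reduction in which the number of matrices encodes the size of a cut and in which errors have only local effects.

**PROOF OF THEOREM 4:** Maximum cut is APX-hard on graphs of maximum degree three [20]. Hence, by Ref. [21], there is an $\varepsilon>0$ such that approximating it within a factor $1-8\varepsilon$ is NP-hard. Take such a graph with $p$ vertices, none isolated. Its maximum cut has size $\mathrm{OPT}\ge p/4$. Put $K=\lceil2/\varepsilon\rceil$ and $s=6K$.

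*The matrix.* We construct an $sp\times sp$ matrix $A$. Each vertex $v$ owns $s$ rows and $s$ columns, which meet in its *square*. Index the square by $\mathbb Z_s\times\mathbb Z_s$, and call $(i,i)$ a 0-cell and $(i,i+1)$ a 1-cell. A value $a_v$ fills the 0-cells. Each cell of the square that is neither a 0-cell nor a 1-cell receives a value used nowhere else.

For every edge, and for each of its two orientations $(v,v')$, create $K$ new *edge values*. Assign to each a 0-cell $(i,j)$ in the square of $v$ and a 1-cell $(i',j')$ in the square of $v'$. As $s=6K$, we can do so without using any row twice. In $A$, put this value in the cells $(i,j')$ and $(i',j)$. All remaining cells receive one common background value. Every line has at most $s+2$ distinct values, so $M\le2sp(s+2)$.

*Exact counts.* Consider a matrix with the histogram counts of $A$. The values occurring once cannot move. The value $a_v$ occurs once in each row and column of its square, and its available cells form a cycle of length $2s$. It must therefore fill either the 0-cells or the 1-cells. Write $x_v=0$ or $x_v=1$ accordingly.

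An edge value occupies either its original two cells or its two assigned cells. The first position is always available. The second is available exactly when $x_v=1$ and $x_{v'}=0$. Different edge values use different rows and cannot collide. Hence each vector $x$ corresponds to exactly $2^{K\,\mathrm{cut}(x)}$ matrices.

*Inexact counts.* Let $X$ have a fair distribution, and condition on $T(X)$. Then $X$ is uniform among the matrices with these counts. Put $\Delta=\|T(X)-T(A)\|_1$.

Call $v$ *spoiled* if there is an incorrect count on a line owned by $v$, or an incorrect count anywhere of a nonbackground value that $A$ has in a row of $v$. One incorrect count spoils at most three vertices. Let $U$ consist of the vertices that are neither spoiled nor adjacent to a spoiled vertex. At most $12\Delta$ vertices lie outside $U$.

If $v$ is not spoiled, all its values have one of the positions described above, and its rows contain no other nonbackground values. In particular, $x_v$ is defined. Set $x_v=0$ at spoiled vertices.

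Condition further on the positions of all nonbackground values except $a_v$ for $v\in U$ and the values of edges meeting $U$. All possible positions of the excepted values lie in rows of unspoiled vertices. The only collisions are therefore those in the exact case, and every placement without a collision gives the same histogram counts. So $(x_v)_{v\in U}$ has conditional probability proportional to $2^{K\,\mathrm{cut}_U(x)}$, where $\mathrm{cut}_U$ counts the cut edges meeting $U$.

Copying an optimal cut on $U$ shows that the maximum of $\mathrm{cut}_U$ is at least $\mathrm{OPT}-36\Delta$. There are at most $2^p$ assignments. Hence, except with probability $2^{p-K\varepsilon p}\le2^{-p}\le1/4$,
$$\mathrm{cut}(x)\ge\mathrm{OPT}-36\Delta-\varepsilon p.$$

*Conclusion.* Set $c_0=\varepsilon/(288s(s+2))$. If the average error is at most $c_0$, then $\mathbb E\Delta\le\varepsilon p/144$. By Markov's inequality, $36\Delta\le\varepsilon p$ except with probability $1/4$. Allowing another $1/4$ for total variation, the supposed algorithm yields a cut of size at least
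$$\mathrm{OPT}-2\varepsilon p\ge(1-8\varepsilon)\,\mathrm{OPT}$$
with probability at least $1/4$. The size of a cut can be checked, so repetition gives NP = RP. □

In particular, Theorem 1 cannot hold with $R=0$ in randomized polynomial time unless NP = RP, since zero tolerance would give a fair distribution with no error. The same is true for the measure in Equation 2 with equal weights, equally spaced values from 0 to 1, and $w=q(mn\ln q+3)$. In that case Equation 1 gives total probability at most $e^{-3}$ to the matrices with an incorrect count.

## 7. CONCLUDING REMARKS

We have shown that a matrix can be randomized in polynomial time while its row and column distributions are maintained to any chosen tolerance, up to a polylogarithmic number of entries. For histogram counts, the best average error attainable by an efficient fair sampler lies between two positive constants, unless NP = RP.

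The results are theoretical. The calibration and rejection bounds are large polynomials, and we have not evaluated the methods on data. Also, as in Ref. [1], the null distribution is built around the observed row and column distributions. Our theorems concern sampling from that distribution. They do not establish the level of a test under a separate generative model.

Several questions remain. We do not know whether a constant slack $R$ suffices in Theorem 1, or whether the factor $\log q$ is needed for cumulative counts. Equation 8 is also well above the order $mn\log(mn)$ suggested heuristically in Ref. [1]. Finally, the second task of that paper asks for probabilities that depend only on row and column means and variances. The particle representation used here does not cover that case.
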